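# Projected gradient steps for completely positive factorization with many columns: a counterexample and the role of relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the relaxed inertial projected gradient algorithm of Boţ and Nguyen factorizes every completely positive matrix when it starts from a large number $r$ of random columns, drawn from a distribution of full support. The answer is negative. For every choice of parameters that is admissible for all matrices, including the classical projected gradient method, we construct a matrix in the interior of the $14\times14$ completely positive cone and a Gaussian mixture adapted to it. From the projected random starting point, the algorithm then fails with probability tending to one as $r\to\infty$. The failure disappears if the steps are strictly relaxed, the starting point is not projected onto the orthant, and inertia is switched off for sufficiently many initial steps. In this case, for every completely positive matrix and every sub-Gaussian distribution of full support, the iterates converge to an exact factorization with probability tending to one. Without inertia, strict relaxation and an unprojected start are therefore necessary and sufficient for this guarantee. Both probabilities converge exponentially fast in $r$, with constants that are not explicit.

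**Key Words.** completely positive matrices, projected gradient algorithm, relaxation, overparametrization, copositive matrices, Łojasiewicz inequality

**AMS subject classification.** 15A23, 15B48, 65K10, 90C26

## 1 Introduction

The *completely positive* matrices of order $n$ form the closed convex cone
$$\mathcal{CP}_n:=\{XX^T: X\in\mathbb R^{n\times r}_+,\ r\ge1\}.$$
Its dual consists of the *copositive* matrices, the symmetric matrices $P$ with $x^TPx\ge0$ for all $x\geq 0$. Membership in $\mathcal{CP}_n$ is NP-hard to decide [8], and in practice factorizations are computed by local methods. Groetzner and Dür [9] use alternating projections, Chen, Pong, Tan and Zeng [5] a difference-of-convex algorithm, Lai and Yoshise [12] Riemannian smoothing, and Zhang and Li [14] an exterior point method. Boţ and Nguyen [4] minimize $\frac12\|XX^T-A\|^2$ by projected gradient steps with relaxation and inertia. They prove that the iterates converge to a critical point.

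A critical point need not be a factorization. The experiments in [4, 9] suggest a remedy, since the rate of success from random starting points often increases with $r$. We call a method *consistent* if its probability of converging to a factorization tends to one as $r\to\infty$, for every nonzero completely positive matrix and every sub-Gaussian distribution of full support for the sampled columns.

There is good reason to expect consistency. Chizat and Bach [7] showed, under regularity assumptions, that a gradient flow of infinitely many homogeneous particles which initially point in all directions can converge only to a global minimizer. Chizat [6] obtained finite versions for nondegenerate problems. In these results the particles never meet an active constraint: the domain has no boundary, or a Neumann condition is assumed. On the negative side, Zhang [13] found spurious local minimizers of nonnegative factorization problems, for the present objective with $n>r$. Spurious minimizers alone do not decide the question. For large $r$ some columns start in every open set of directions, and a column in a descent direction grows exponentially.

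We prove that **the algorithm of [4] is not consistent**, for any parameters admissible in the sense of (2.1) below (Theorem 10). The counterexample is a single matrix in $\operatorname{int}\mathcal{CP}_{14}$, together with a Gaussian mixture, and it works for all large $r$. During a long transient the residual drives *every* nonnegative column, wherever it starts, into a convex cone that supports no factorization. The residual then changes direction and keeps all columns in that cone.

We also prove that **relaxation repairs the failure**, provided that the starting point is not projected onto the orthant and inertia is delayed (Theorem 13). A strictly relaxed step without inertia acts on the columns as a homeomorphism of $\mathbb R^n$. Columns that start outside the orthant therefore replace the directions lost inside it. For the method without inertia, the two theorems determine exactly which variants are consistent (Corollary 14).

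The distribution in the counterexample is tailored to the matrix, and we do not decide the case of a projected standard Gaussian start. The positive result gives no explicit bound on $r$.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_2$ for the spectral norm and $[\cdot]_+$ for the entrywise positive part. The all-ones vector is $\mathbf j$ and the identity matrix is $\mathbb I$. For a symmetric $n\times n$ matrix $S$ we put
$$\hat S:=S-\tfrac1n\operatorname{trace}(S)\,\mathbb I .$$
We use two standard facts. A symmetric matrix $A$ lies in $\operatorname{int}\mathcal{CP}_n$ if and only if $\langle P,A\rangle>0$ for every nonzero copositive $P$. If $P$ is copositive, $x\ge0$ and $x^TPx=0$, then $Px$ vanishes on the support of $x$.

### 2.2 The algorithm

Let $n\ge2$, $A\in\mathcal{CP}_n\setminus\{0\}$ and $a:=\operatorname{trace}(A)$. Define
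$$R(X):=XX^T-A,\qquad \mathcal E(X):=\tfrac12\|R(X)\|^2,$$
$$\mathbb B:=\{X\in\mathbb R^{n\times r}:\|X\|^2\le a\},\qquad \mathcal D:=\mathbb B\cap\mathbb R_+^{n\times r}.$$
Then $\nabla\mathcal E(X)=2R(X)X$ and $\mathbf{Pr}_{\mathcal D}(X)=\mathbf{Pr}_{\mathbb B}([X]_+)$.

For $\rho\in(0,1]$ and $\alpha_+\in[0,1]$ set $\ell:=3+8\alpha_++6\alpha_+^2$ and $L:=2(\ell a-\lambda_{\min}(A))\ge4a$. We call $(\rho,\alpha_+)$ *admissible* if
$$\gamma:=\max\{(1/\rho-1)^2,\ (1+\alpha_+-1/\rho)^2\}<\frac{\ell}{\ell+1}.\tag{2.1}$$
The parameter condition of [4] reads $\gamma<L/(L+2\|A\|_2)$. Its right-hand side is at least $\ell/(\ell+1)$, with equality for matrices of rank one. Thus (2.1) says that this condition holds for every $A$. It implies $\rho\alpha_+<1$. Examples are $(1,\alpha_+)$ with $\alpha_+\le0.967$, $(\rho,0)$ with $\rho\ge0.54$, and $(0.97,1)$.

**Algorithm 1.** Let $(\rho,\alpha_+)$ be admissible, $\{\alpha_k\}\subseteq[0,\alpha_+]$ and $X_1:=X_0\in\mathbb B$. For $k\ge1$ compute
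$$Y_k:=X_k+\alpha_k(X_k-X_{k-1}),\qquad Z_{k+1}:=\mathbf{Pr}_{\mathcal D}\big(Y_k-\tfrac1L\nabla\mathcal E(Y_k)\big),$$
$$X_{k+1}:=(1-\rho)X_k+\rho Z_{k+1}.$$

For $X_0\in\mathcal D$ this is the algorithm of [4]. We put
$$d_k:=\|X_k-X_{k-1}\|,\qquad \tau:=L(1/\rho-1)+(L+2\|A\|_2)\gamma,\qquad H_k:=\mathcal E(Z_k)+\tfrac\tau2d_k^2,$$
and $b_0:=\frac L2(1-\gamma(\ell+1)/\ell)>0$.

**Lemma 1.** *(i) We have $X_k\in\mathbb B$ and $\|Y_k\|\le(1+2\alpha_+)\sqrt a$. For $k\ge2$,*
$$H_{k+1}+b_0d_{k+1}^2\le H_k,\qquad \tfrac L2\|Y_k-Z_k\|^2\le H_k-\mathcal E(Z_k).\tag{2.2}$$
*If $X_0\in\mathcal D$, this also holds for $k=1$, with $Z_1:=X_0$.*

*(ii) We have $Z_{k+1}=[C_kY_k]_+$, where*
$$B_k:=\mathbb I-\tfrac2LR(Y_k),\qquad c_k:=\frac{\sqrt a}{\max\{\sqrt a,\|[B_kY_k]_+\|\}},\qquad C_k:=c_kB_k .$$
*Here $\frac13\mathbb I\preceq B_k\preceq\frac32\mathbb I$ and $\frac29\le c_k\le1$. Moreover,*
$$C_k=\mathbb I-\tfrac{2c_k}LS_k,\qquad S_k:=R(Y_k)+\lambda_k\mathbb I,\qquad\lambda_k:=\tfrac{L(1-c_k)}{2c_k}\ge0,$$
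*and $\lambda_k>0$ implies $\|Z_{k+1}\|^2=a$.*

*(iii) $C_k$ is a Lipschitz function of $Y_k$. For fixed $k$, both $C_k$ and $H_{k+1}$ are Lipschitz functions of $X_0$. The constants do not depend on $r$ or $\{\alpha_k\}$.*

*Proof.* The norm bounds are immediate. The descent estimate is [4, Lemma 6]. Its proof uses only these bounds and $Z_k\in\mathcal D$ to obtain
$$\mathcal E(Z_{k+1})+\tfrac L2\|Z_{k+1}-Z_k\|^2\le\mathcal E(Z_k)+\tfrac{L+2\|A\|_2}2\|Z_k-Y_k\|^2 .$$
Since $Z_k=X_k+(1/\rho-1)(X_k-X_{k-1})$, we have $\|Z_k-Y_k\|^2\le\gamma d_k^2$ and $\|Z_{k+1}-Z_k\|^2\ge d_{k+1}^2/\rho-(1/\rho-1)d_k^2$. This gives (2.2).

Item (ii) follows from the projection formula, from $L\geq 4a$ and from $3(1+2\alpha_+)^2\le2\ell$. For (iii), note that all operations involved are Lipschitz continuous on bounded sets, uniformly in $r$. □

### 2.3 A copositive matrix and its perturbations

In this subsection indices are taken modulo 7. Let $P^0$ be the symmetric circulant matrix whose entries at cyclic distance $0,1,2,3$ are $162,-153,127,-27$. Let
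$$w^i:=9e_{i-1}+17e_i+9e_{i+1},\qquad u^i:=3e_i+3e_{i+1}+e_{i+4}.$$
One computes
$$P^0w^1=(0,0,0,539,441,441,539)^T,\qquad P^0u^0=(0,0,49,147,0,147,49)^T.\tag{2.3}$$
This matrix and the next lemma are due to Bomze, Schachinger and Ullrich [3]. We include a short proof.

We describe entries by angles, as Hildebrand does in [10]. If $\psi_{12},\psi_{13},\psi_{23}>0$ sum to $\pi$, then the matrix with unit diagonal and off-diagonal entries $-\cos\psi_{ij}$ is the Gram matrix of the outer unit normals of a triangle. It is positive semidefinite, and its kernel is spanned by $(\sin\psi_{23},\sin\psi_{13},\sin\psi_{12})$.

Write $P^0_{ij}=-162\cos\psi_{ij}$ for $i\ne j$. The angles at distance $1,2,3$ are $\psi$, $\pi-2\psi$ and $(\pi-\psi)/2$, where $\cos\psi=17/18$. They sum to $\pi$ on the support of each $w^i$ and each $u^i$.

**Lemma 2.** *$P^0$ is copositive. Its quadratic form vanishes on $\mathbb R^7_+$ only at the multiples of the vectors $w^i,u^i$.*

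*Proof.* The eigenvalues of $P^0$ are $162-306\cos t+254\cos2t-54\cos3t$ with $t=2\pi j/7$. For $j=\pm1$ and $j=\pm2$ they are approximately $-36.7$ and $-32.4$. Hence a subspace of $\mathbf j^\perp$ on which $P^0$ is positive semidefinite has dimension at most two. By the second-order condition, every minimizer of the form on the standard simplex has at most three nonzero entries.

Up to dihedral symmetry, the triples of indices are $\{0,1,2\}$, $\{0,1,4\}$, $\{0,1,3\}$ and $\{0,2,4\}$. The first two principal submatrices are positive semidefinite, with kernels spanned by $w^1$ and $u^0$. Up to permutation, the last two arise from the second by increasing off-diagonal entries, so they are strictly copositive. □

Set $u:=u^0$, $J:=\{0,1,4\}$ and $I:=\{2,3,5,6\}$. Let $\Sigma$ be the family of supports of the thirteen other zeros. Every pair of indices lies in some $\sigma\in\Sigma$, and $\{2,3,6\}\in\Sigma$.

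For $\eta>0$, let $P$ arise from $P^0$ by decreasing $\psi_{01}$ by $\eta$ and increasing $\psi_{02}$ and $\psi_{61}$ by $\eta$. The angles on each $\sigma\in\Sigma$ still sum to $\pi$. Let $y^\sigma\in\mathbb R^7_+$ be the corresponding kernel vector, extended by zeros.

**Lemma 3.** *Let $\mathcal K_0\subseteq\mathbb R^7_+$ be a closed cone with $u\notin\mathcal K_0$. For all small $\eta>0$ the following hold.*

*(i) $Py^\sigma$ is zero on $\sigma$ and positive elsewhere.*

*(ii) $u^TPu<0$, whereas $y^TPy\ge0$ for all $y\in\mathcal K_0$.*

*(iii) The vectors $y^\sigma$ span $\mathbb R^7$. If $P'$ is symmetric and $P'y^\sigma$ vanishes on $\sigma$ for every $\sigma\in\Sigma$, then $P'$ is a multiple of $P$.*

*Proof.* Item (i) follows from (2.3) by continuity.

(ii) Within $J\times J$ only $P_{01}=P_{10}$ has changed, and it has decreased. Thus $u^TPu<0$. Next let $y=y^\sigma+h\ge0$, and let $h'\ge0$ be the part of $h$ outside $\sigma$. By (i) and $P_{\sigma\sigma}\succeq0$,
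$$y^TPy\ge\|h'\|(c-K\|h\|),$$
with $c,K>0$ independent of small $\eta$. So the form is nonnegative on fixed conic neighbourhoods in $\mathbb R_+^7$ of the thirteen zeros. On the rest of $\mathcal K_0$ we use Lemma 2 and compactness.

(iii) Ranks are lower semicontinuous, so it suffices to treat $\eta=0$. The $w^i$ span $\mathbb R^7$ because $17+18\cos(2\pi j/7)\ne0$. For $\sigma=\{i,j,l\}$ and $y=y^\sigma$, the assumption on $P'$ gives
$$2y_iy_jP'_{ij}=y_l^2P'_{ll}-y_i^2P'_{ii}-y_j^2P'_{jj}.$$
Hence the diagonal determines $P'$. Put $g_i:=P'_{i+1,i+1}-P'_{ii}$. Comparing the expressions for $P'_{i,i+1}$ given by $w^i$ and $w^{i+1}$ yields $81(g_{i-1}+g_{i+1})=127g_i$. Since $162\cos(2\pi j/7)\neq127$, we get $g=0$. The diagonal is thus constant, and the solution space is one-dimensional. □

## 3 Failure from feasible starting points

Throughout this section $(\rho,\alpha_+)$ is a fixed admissible pair.

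### 3.1 The construction

We double every coordinate and write $x=(x^+,x^-)\in\mathbb R^7\times\mathbb R^7$. The subvectors $x_J\in\mathbb R^6$ and $x_I\in\mathbb R^8$ contain both copies, and $\bar\sigma$ denotes the doubled set $\sigma$. For $\delta,\kappa>0$ define $\Gamma:\mathbb R^{14}\to\mathbb R^7$ and $v\in\mathbb R^{14}$ by
$$(\Gamma x)_i:=\begin{cases}x_i^++x_i^-,&i\in J,\\ \delta(x_i^++x_i^-),&i\in I,\end{cases}\qquad (v_i^+,v_i^-):=\begin{cases}(u_i,2u_i),&i\in J,\\(-\kappa,\kappa),&i\in\{2,3,6\},\\(-2\kappa,\kappa),&i=5.\end{cases}$$
Set
$$Q:=\Gamma^TP\Gamma,\qquad\chi:=-\langle vv^T,\hat Q\rangle/\|\hat Q\|^2,\qquad W:=vv^T+\chi Q,$$
so that $\langle\hat Q,\hat W\rangle=0$. The matrix $W$ will drive the columns into a cone, and $Q$ will hold them there.

For nonzero $x\ge0$ let $\varphi(x):=\langle\mathbf j,x_I\rangle/\|x_J\|\in[0,+\infty]$. For symmetric $S$ and $x_J\neq0$, let $D_S(x)$ be the derivative of $\varphi$ at $x$ in the direction $-Sx$. It is invariant under positive scaling of $x$, and
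$$D_S(x)=\varphi(x)\langle x_J,(Sx)_J\rangle-\langle\mathbf j,(Sx)_I\rangle\qquad\text{if }\|x_J\|=1 .$$
It is linear in $S$, and $D_{\mathbb I}=0$.

**Lemma 4.** *There are $\Lambda,\kappa,\delta,\eta>0$ such that items (i) and (iii) of Lemma 3 hold, $\chi>0$, and the following are true.*

*(i) $D_Q>0$ on $\{\Lambda\le\varphi\le5\Lambda\}$, and $D_W>0$ on $\{\varphi\le5\Lambda\}$.*

*(ii) $x^TQx\ge0$ on $\{\varphi\ge\Lambda\}$, but $Q$ is not copositive.*

*(iii) For every $\sigma\in\Sigma$ there is $x\ge0$ with support $\bar\sigma$, $\Gamma x=y^\sigma$ and $\langle v,x\rangle=0$.*

*Proof.* We first take $\eta=0$. Let $x\ge0$, $\|x_J\|=1$ and $y:=\Gamma x$. Then $1\le\|y_J\|\le\sqrt2$, $\langle\mathbf j,y_I\rangle=\delta\varphi(x)$ and
$$\langle x_J,(Qx)_J\rangle=y_J^TP^0_{JJ}y_J+\langle P^0_{IJ}y_J,y_I\rangle .$$
The first term is nonnegative. If $y_J$ is near the ray through $u_J$, then $P^0_{IJ}y_J\ge\mathbf j$ by (2.3). Otherwise the first term is bounded away from zero. In both cases the sum is at least $\delta\varphi(x)$, provided that $\delta\varphi(x)$ is below an absolute constant. We then also have $|\langle\mathbf j,(Qx)_I\rangle|\le K_1\delta$ with an absolute constant $K_1$.

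Put $\Lambda:=\sqrt{K_1+1}$. For small $\delta$ we obtain
$$D_Q\ge\delta(\varphi^2-K_1)\quad\text{on }\{\varphi\le5\Lambda\},$$
which proves the first claim in (i).

Let $\kappa:=1/(20\Lambda)$. If $\varphi(x)\le5\Lambda$, then $\langle v,x\rangle\ge1-10\kappa\Lambda=\frac12$. Since $\langle\mathbf j,v_I\rangle=-\kappa$, this gives $D_{vv^T}(x)\ge\kappa/2$. As $\delta\to0$ we have $\Gamma v\to3u$, so $v^TQv\to0$ and $\chi$ tends to a finite positive limit. Therefore $D_W\ge\kappa/2-\chi K_1\delta>0$ for small $\delta$.

Every $\sigma\in\Sigma$ meets $I$. On the polytope $\{x\ge0:\Gamma x=y^\sigma\}$, the function $\langle v,x\rangle$ is positive when $x_I^+=0$. For small $\delta$ it is negative when $x_I^-=0$. It thus vanishes at a relative interior point, which proves (iii).

Now fix $\delta$. By compactness, these strict inequalities persist for small $\eta>0$. Item (ii) follows from Lemma 3 with $\mathcal K_0:=\{y\ge0:\sqrt2\langle\mathbf j,y_I\rangle\ge\delta\Lambda\|y_J\|\}$. □

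We fix these constants. We also fix $b>0$ such that
$$D_Q\ge b\ \text{ on }\{\Lambda\le\varphi\le5\Lambda\},\qquad D_W\ge b\ \text{ and }\ D_Q\ge-1/b\ \text{ on }\{\varphi\le5\Lambda\}.\tag{3.1}$$

For each $\sigma\in\Sigma$ choose finitely many vectors as in Lemma 4 (iii) that span
$$V_\sigma:=\{x\in\mathbb R^{\bar\sigma}:\Gamma x\in\mathbb Ry^\sigma,\ \langle v,x\rangle=0\}.$$
Let $U\in\mathbb R_+^{14\times r_*}$ have all these vectors as columns, followed by two further copies of one column belonging to $\sigma_0:=\{2,3,6\}$. Let $\Omega$ be the set of positions of the positive entries of $U$. Then
$$QU=0\text{ on }\Omega,\qquad QU>0\text{ outside }\Omega,\qquad U^Tv=0,\qquad WU=\chi QU.\tag{3.2}$$

**Lemma 5.** *A symmetric matrix $S$ satisfies $SU=0$ on $\Omega$ if and only if $S\in\mathcal N:=\operatorname{span}\{Q,W\}$.*

*Proof.* One direction is (3.2). Conversely, let $SU=0$ on $\Omega$. Then $Sx$ vanishes on $\bar\sigma$ for all $x\in V_\sigma$.

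The vectors $f_i:=(e_i^+-e_i^-)/(v_i^+-v_i^-)$ form a basis of $\ker\Gamma$ and satisfy $\langle v,f_i\rangle=1$. Any two indices $i,j$ lie in a common $\sigma$, and then $f_i-f_j\in V_\sigma$. So $Sf_i$ and $Sf_j$ agree in the two coordinates $j^\pm$. It follows that $w:=Sf_i$ does not depend on $i$.

For $x\in V_\sigma$ and $i\in\sigma$ we get $\langle w,x\rangle=\langle f_i,Sx\rangle=0$. The sum of the spaces $V_\sigma$ contains all $f_i-f_j$ and is mapped onto $\mathbb R^7$ by $\Gamma$. It therefore has dimension 13 and equals $v^\perp$. Hence $w=tv$ for some $t\in\mathbb R$.

Now $S-tvv^T$ vanishes on $\ker\Gamma$, so it equals $\Gamma^TP'\Gamma$ for a symmetric $P'$. By Lemma 3 (iii), $P'$ is a multiple of $P$. □

Let $f$ agree with $v$ on $\bar\sigma_0$ and vanish elsewhere, and set $\nu:=\|f\|^2$. Let $F\in\mathbb R^{14\times r_*}$ have $f$ and $-f$ as its last two columns, and zeros elsewhere. Since $\Gamma f=0$,
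$$QF=0,\qquad WF=\nu F\text{ on }\Omega,\qquad FU^T=0,\qquad\|F^Tv\|^2=2\nu^2.\tag{3.3}$$
In particular $W\ne0$. Since $\mathbb I\notin\mathcal N$, also $\hat W\ne0$.

For a constant $\zeta_*>0$, to be fixed in the next lemma, put
$$N(\zeta):=2\nu^2(\zeta^2-\zeta_*^2)/\|\hat W\|^2 .$$
Define $\zeta'>\zeta_*$ by $N(\zeta')=2/b^2$, and let $\zeta_0:=\zeta'\exp(12\Lambda\nu/b)$. For small $\varepsilon>0$ set
$$X^\varepsilon:=U+\sqrt\varepsilon\,\zeta_0F\ge0,\qquad A:=X^\varepsilon(X^\varepsilon)^T-\varepsilon\big(\hat Q+N(\zeta_0)\hat W\big).$$
Then $A=UU^T+\varepsilon A'$ with $A'$ independent of $\varepsilon$, and
$$\operatorname{trace}(A)=\|X^\varepsilon\|^2,\qquad\langle Q,A\rangle=-\varepsilon\|\hat Q\|^2,\qquad\langle W,A\rangle=2\varepsilon\nu^2\zeta_*^2.\tag{3.4}$$

**Lemma 6.** *If $\zeta_*$ is large enough, then $A\in\operatorname{int}\mathcal{CP}_{14}$ for all small $\varepsilon>0$.*

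*Proof.* Let $S\ne0$ be copositive with $\langle S,UU^T\rangle=0$. By Lemma 5, $S=sQ+tW$. Evaluating the form at the last column of $U$ plus a small multiple of $f$ shows that $t\ge0$. Neither $Q$ nor $-Q$ is copositive, so $t>0$. By compactness, $|s|/t$ is bounded over all such $S$. For large $\zeta_*$ they therefore all satisfy
$$\langle S,A'\rangle=-s\|\hat Q\|^2+2t\nu^2\zeta_*^2>0 .$$

Suppose that the claim fails along a sequence $\varepsilon\to0$. Then there are copositive matrices $S^\varepsilon$ of norm one with $\langle S^\varepsilon,UU^T+\varepsilon A'\rangle\le0$. As $\langle S^\varepsilon,UU^T\rangle\ge0$, any cluster point $S$ satisfies $\langle S,UU^T\rangle=0$ and $\langle S,A'\rangle\le0$. This is a contradiction. □

We fix such a $\zeta_*$. Suppose that all nonzero columns of $Z\in\mathcal D$ satisfy $\varphi\ge\Lambda$. Then (3.4), Lemma 4 (ii) and $\operatorname{trace}R(Z)\le0$ give $\langle\hat Q,R(Z)\rangle\ge\varepsilon\|\hat Q\|^2$. Consequently, whatever the number of columns,
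$$2\mathcal E(Z)\ge\varepsilon^2\|\hat Q\|^2+\|R(Z)-\varepsilon\hat Q\|^2.\tag{3.5}$$

### 3.2 Estimates for small residuals

In the rest of Section 3, the constants in $O(\cdot)$ are independent of $\varepsilon$, $k$, $r$ and $\{\alpha_k\}$. Put $m_k:=\rho\alpha_k\le\bar m:=\rho\alpha_+<1$ and $h_k:=2\rho c_k/L$. The iteration reads
$$X_{k+1}-X_k=m_k(X_k-X_{k-1})-h_kS_kY_k+\rho[-C_kY_k]_+.\tag{3.6}$$

If $H_k=O(\varepsilon^2)$, then (2.2) gives $R(Y_k)=O(\varepsilon)$ and $\|Y_k\|\le\sqrt a+O(\varepsilon)$. With $h:=\lim_{\varepsilon\to0}2\rho/L$ we conclude that
$$H_k=O(\varepsilon^2)\ \Longrightarrow\ C_k=\mathbb I+O(\varepsilon),\quad S_k=O(\varepsilon),\quad h_k=h+O(\varepsilon).\tag{3.7}$$

In this regime inertia only rescales time. Define $\omega_0:=0$ and $\omega_k:=1+m_k\omega_{k-1}$, so that $1\le\omega_k\le(1-\bar m)^{-1}$ for $k\geq1$.

**Lemma 7.** *Suppose that real numbers satisfy*
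$$\xi_{k+1}-\xi_k\ge m_k(\xi_k-\xi_{k-1})+g_k-e_k\qquad(k_1\le k<k_2),$$
*where $e_k\ge0$, $\xi_{k_1}-\xi_{k_1-1}=O(\varepsilon)$, and the $g_k$ are $O(\varepsilon)$ with increments $O(\varepsilon^2)$. Then*
$$\xi_{k_2}-\xi_{k_1}\ge\sum_{k=k_1}^{k_2-1}\omega_kg_k-O\Big(\varepsilon+\varepsilon^2(k_2-k_1)+\sum_{k=k_1}^{k_2-1}e_k\Big).$$

*Proof.* Put $g_{k_1-1}:=g_{k_1}$ and $s_k:=[\omega_kg_k-(\xi_{k+1}-\xi_k)]_+$. Then $s_{k_1-1}=O(\varepsilon)$ and $s_k\le\bar ms_{k-1}+e_k+O(\varepsilon^2)$. Sum these inequalities. □

A *test sequence* for a run of Algorithm 1 is a sequence of vectors with
$$x_{k+1}=(1-\rho)x_k+\rho[C_ky_k]_+,\qquad y_k:=x_k+\alpha_k(x_k-x_{k-1}),$$
started at $k_0\in\{1,2\}$ from $x_{k_0}=x_{k_0-1}\in\mathbb R^{14}_+\setminus\{0\}$. If $X_0\in\mathcal D$, then every nonzero column of the iterates is a test sequence with $k_0=1$. For $\rho=1$ and $\alpha_+=0$, the same holds for every $X_0\in\mathbb B$ with $k_0=2$.

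**Lemma 8.** *Assume that $C_k=\mathbb I+O(\varepsilon)$ for all $k$. For small $\varepsilon$, every test sequence is nonnegative and nonzero, and $\|x_k-x_{k-1}\|=O(\varepsilon)\|x_k\|$. If $\varphi(x_k)\le5\Lambda$, then $\varphi(x_{k\pm1})=\varphi(x_k)+O(\varepsilon)$ and*
$$\varphi(x_{k+1})-\varphi(x_k)\ge m_k\big(\varphi(x_k)-\varphi(x_{k-1})\big)+h_kD_{S_k}(x_k)-O(\varepsilon^2).\tag{3.8}$$

*Proof.* Nonnegativity is clear. It implies
$$\|x_{k+1}-x_k\|\le\rho\|C_ky_k-x_k\|\le\bar m\|x_k-x_{k-1}\|+O(\varepsilon)\|y_k\|,$$
and the first claims follow by induction.

Now let $\varphi(x_k)\le5\Lambda$ and rescale so that $\|(x_k)_J\|=1$. The vector $p:=\rho[-C_ky_k]_+$ is nonnegative and $O(\varepsilon)$. It is supported on coordinates in which $x_k$ is $O(\varepsilon)$. Hence the derivative of $\varphi$ at $x_k$ in the direction $p$ is
$$\langle\mathbf j,p_I\rangle-\varphi(x_k)\langle(x_k)_J,p_J\rangle\ge-O(\varepsilon^2).$$
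Test sequences obey (3.6). Applying the derivative of $\varphi$ at $x_k$ to that equation and using Taylor's formula gives the remaining claims. □

### 3.3 A reference trajectory

We now study the run started at $X_0=X^\varepsilon\in\mathcal D$. Let $\zeta(t)$ solve
$$\dot\zeta=-\nu N(\zeta)\zeta,\qquad\zeta(0)=\zeta_0 .$$
This function decreases strictly to $\zeta_*$. Put
$$t_k:=h\varepsilon\sum_{j<k}\omega_j,\qquad\beta_k:=d_k+d_{k+1}+\varepsilon^{3/2}.$$

**Lemma 9.** *(i) Fix $\Theta>0$, on which the constants may depend. For small $\varepsilon$ we have $\sum_{k\le\Theta/\varepsilon}\beta_k=O(\sqrt\varepsilon)$. Moreover, for $k\le\Theta/\varepsilon$,*
$$S_k=\varepsilon\big(Q+N(\zeta(t_k))W\big)+O(\beta_k),\qquad R(Z_{k+1})=\hat S_k+O(\beta_k).$$

*(ii) Let $\vartheta>0$. For all small $\varepsilon$ there is an index $\bar k$, independent of $\{\alpha_k\}$, such that*
$$2H_{\bar k}\le\varepsilon^2(\|\hat Q\|^2+\vartheta^2/2)$$
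*and every test sequence satisfies $\varphi(x_{\bar k})\ge4\Lambda$.*

*Proof.* *Step 1: $S_k$ is close to $\mathcal N$.* Since $H_1=O(\varepsilon^2)$, the conclusion of (3.7) holds for all $k$, and $\sum d_k^2=O(\varepsilon^2)$. The Cauchy–Schwarz inequality gives the bound on $\sum\beta_k$. Hence $X_k$, $Y_k$ and $Z_{k+1}$ equal $U+O(\sqrt\varepsilon)$. They differ from each other by $O(\beta_k)$, and $\beta_k=O(\varepsilon)$.

The last term of (3.6) therefore vanishes on $\Omega$, and $S_kU=O(\beta_k)$ on $\Omega$. By Lemma 5,
$$S_k=s_kQ+n_kW+O(\beta_k),\qquad s_k:=\frac{\langle\hat Q,S_k\rangle}{\|\hat Q\|^2},\qquad n_k:=\frac{\langle\hat W,S_k\rangle}{\|\hat W\|^2}.\tag{3.9}$$

For $Z=Z_{k+1}$ we have
$$\langle Q,ZZ^T\rangle=2\langle QU,Z\rangle+\langle Q(Z-U),Z-U\rangle.\tag{3.10}$$
The left-hand side and the last term are $O(\varepsilon)$. By (3.2) and $Z\ge0$, the entries of $Z$ outside $\Omega$ are $O(\varepsilon)$. The same then holds for $X_k$ and $Y_k$.

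*Step 2: to leading order, the iterates move only along $F$.* Put $z_k:=\langle X_k-U,F\rangle/(\sqrt\varepsilon\|F\|^2)=O(1)$. We claim that
$$X_k=U+\sqrt\varepsilon z_kF+O(\varepsilon).\tag{3.11}$$
Let $\mathcal A(V):=VU^T+UV^T$, acting on the matrices supported in $\Omega$. Then $F\in\ker\mathcal A$. Let $\Pi$ be the orthogonal projection onto $\ker\mathcal A\cap F^\perp$, and put $V_k:=\Pi(X_k-U)$.

Since $X_kX_k^T-UU^T=O(\varepsilon)$, the component of $X_k-U$ orthogonal to $\ker\mathcal A$ is $O(\varepsilon)$. Thus both $X_k$ and $Y_k$ equal $U+\sqrt\varepsilon z_kF+V_k+O(\varepsilon)$.

We have $\Pi(SU)=0$ for every symmetric $S$. Also $\Pi(S_kF)=O(\beta_k)$, by (3.3) and (3.9). Applying $\Pi$ to (3.6) gives
$$\|V_{k+1}-V_k\|\le\bar m\|V_k-V_{k-1}\|+O(\sqrt\varepsilon\beta_k+\varepsilon\|V_k\|).$$
As $V_0=V_1=0$, summation yields $\|V_{k+1}\|=O(\varepsilon+\varepsilon\sum_{j\le k}\|V_j\|)$. Gronwall's lemma now proves (3.11).

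*Step 3: the coefficients.* The numbers $p_k:=2\langle QU,Z_{k+1}\rangle$ and $q_k:=a-\|Z_{k+1}\|^2$ are nonnegative and $O(\varepsilon)$. We have $S_k=R(Z_{k+1})+\lambda_k\mathbb I+O(\beta_k)$. Using (3.3), (3.4), (3.10) and (3.11), we find
$$s_k=\varepsilon+\frac{p_k+q_k\operatorname{trace}(Q)/14}{\|\hat Q\|^2}+O(\beta_k),$$
$$n_k=\varepsilon N(z_k)+\frac{\chi p_k+q_k\operatorname{trace}(W)/14}{\|\hat W\|^2}+O(\beta_k).$$

Suppose that $z_k\ge\zeta_*$. We show that $p_k+q_k=O(\beta_k)$. This is trivial unless $\beta_k/\varepsilon$ is below a small constant, which we now assume. Then $s_k\ge\varepsilon/2$ and $n_k\ge-O(\beta_k)$.

By (3.2), the entries of $S_kY_k$ outside $\Omega$ are at least a fixed positive multiple of $\varepsilon$. At a positive entry of $Z_{k+1}$ we have $\frac{2c_k}LS_kY_k=Y_k-Z_{k+1}=O(\beta_k)$. Hence $Z_{k+1}$ vanishes outside $\Omega$, and $p_k=0$.

Likewise $\operatorname{trace}(S_k)$ is at least a fixed positive multiple of $\varepsilon$, while it equals $-q_k+14\lambda_k+O(\beta_k)$. So $\lambda_k>0$, and $q_k=0$ by Lemma 1 (ii).

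As long as $z_k\ge\zeta_*$, we therefore have
$$S_k=\varepsilon(Q+N(z_k)W)+O(\beta_k),\qquad R(Z_{k+1})=\hat S_k+O(\beta_k).$$
Taking the inner product of (3.6) with $F$ gives
$$z_{k+1}-z_k=m_k(z_k-z_{k-1})-h\varepsilon\nu N(z_k)z_k+O(\beta_k).$$
In particular, the increments of $z_k$ are $O(\varepsilon)$. Lemma 7, applied to $\pm z_k$, yields
$$z_k=\zeta_0-\nu\sum_{j=1}^{k-1}(t_{j+1}-t_j)N(z_j)z_j+O(\sqrt\varepsilon).$$
By Gronwall's lemma, $z_k=\zeta(t_k)+O(\sqrt\varepsilon)$ up to and including the first index with $z_k<\zeta_*$. The times $t_k$ are bounded, so no such index occurs for small $\varepsilon$. This proves (i).

*Step 4: proof of (ii).* Define $t'$ by $\zeta(t')=\zeta'$, and choose $t''\ge t'$ with $N(\zeta(t''))\|\hat W\|\le\vartheta/2$. Set $\Theta:=(t''+1)/h$ and $\bar k:=\lfloor\Theta/\varepsilon\rfloor$.

At least $1/(2h\varepsilon)$ indices $k<\bar k$ satisfy $t_k\ge t''$. One of them has $\beta_k=O(\varepsilon^{3/2})$. For this index, (i) and $\langle\hat Q,\hat W\rangle=0$ give
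$$2H_{\bar k}\le2H_{k+1}\le\varepsilon^2\big(\|\hat Q\|^2+\vartheta^2/4+O(\sqrt\varepsilon)\big).$$

Consider a test sequence, and suppose that $\varphi(x_k)\le5\Lambda$ whenever $t_k\le t'$. For these indices, (i) and (3.1) give
$$h_kD_{S_k}(x_k)\ge\tfrac12h\varepsilon bN(\zeta(t_k))-O(\beta_k).$$
By Lemmas 7 and 8, the total increase of $\varphi$ during this period is at least
$$\frac b2\int_0^{t'}N(\zeta(t))\,dt-O(\sqrt\varepsilon)=\frac b{2\nu}\log\frac{\zeta_0}{\zeta'}-O(\sqrt\varepsilon)=6\Lambda-O(\sqrt\varepsilon).$$
This is impossible. Hence $\varphi$ exceeds $5\Lambda$ at some index before $\bar k$.

On any later stretch of indices $k\le\bar k$ with $\Lambda\le\varphi(x_k)\le5\Lambda$, we have $h_kD_{S_k}(x_k)\ge-O(\beta_k)$. By Lemma 7 with $g_k=0$, the value of $\varphi$ falls by at most $O(\sqrt\varepsilon)$ on such a stretch. Thus $\varphi(x_{\bar k})\ge5\Lambda-O(\sqrt\varepsilon)\geq 4\Lambda$. □

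### 3.4 Failure with arbitrarily many columns

**Theorem 10.** *Let $(\rho,\alpha_+)$ be admissible. There are a matrix $A\in\operatorname{int}\mathcal{CP}_{14}$, a finite mixture $\mu$ of nondegenerate Gaussian distributions on $\mathbb R^{14}$, and constants $K,e_*>0$ with the following property.*

*Let $G$ have $r$ independent columns with law $\mu$, let $X_0:=\mathbf{Pr}_{\mathcal D}(G)$, and let $\{\alpha_k\}\subseteq[0,\alpha_+]$ be arbitrary. Then, with probability at least $1-Ke^{-r/K}$, the limit $X_*$ of Algorithm 1 satisfies $\mathcal E(X_*)\ge e_*$.*

*If $\rho=1$ and $\alpha_+=0$, the same holds for $X_0:=\mathbf{Pr}_{\mathbb B}(G)$.*

*Proof.* Since $D_{\hat Q}=D_Q$, we can choose $\vartheta>0$ such that
$$\|S-\hat Q\|\le3\vartheta\ \Longrightarrow\ D_S\ge b/2\ \text{ on }\{\Lambda\le\varphi\le5\Lambda\}.\tag{3.12}$$
Take $\varepsilon$ small, and let $\bar k$ be given by Lemma 9.

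*Step 1: starting points near the reference point.* Call $E\in\mathbb R_+^{r_*\times r}$ a *splitting* if $EE^T=\mathbb I$. Its rows have disjoint supports, so $[XE]_+=[X]_+E$ for every $X$. The runs from $X^\varepsilon E$ and from $X^\varepsilon$ therefore have the same $C_k$ and $H_k$.

Test sequences of initial norm one stay away from zero up to time $\bar k$, and they depend Lipschitz continuously on $C_1,\dots,C_{\bar k}$. By Lemmas 1 (iii) and 9, there is thus $\varsigma>0$, independent of $r$ and $\{\alpha_k\}$, with the following property. If
$$\|X_0-X^\varepsilon E\|\le\varsigma\quad\text{for some splitting }E,\tag{3.13}$$
then:

- $C_k=\mathbb I+O(\varepsilon)$ for $k\le\bar k$;
- $2H_{\bar k}\le\varepsilon^2(\|\hat Q\|^2+\vartheta^2)$;
- every test sequence satisfies $\varphi(x_{\bar k})\ge3\Lambda$.

By (3.7), the first statement extends to all $k$. Hence Lemma 8 applies.

*Step 2: the columns are trapped.* Assume (3.13), and assume either $X_0\in\mathcal D$ or $(\rho,\alpha_+)=(1,0)$. We claim that all nonzero columns of $X_k$ satisfy $\varphi\ge2\Lambda$ for $k\ge\bar k$.

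Suppose that this first fails at the index $k_2$. For $\bar k\le k<k_2$, each column of $Z_k$ differs from the corresponding column of $X_k$ by a relative error $O(\varepsilon)$. So (3.5) applies to $Z_k$. Together with (2.2) it gives
$$\|R(Z_k)-\varepsilon\hat Q\|\le\varepsilon\vartheta,\qquad\|Y_k-Z_k\|\le\varepsilon\vartheta/\sqrt L .$$
Since $\|Y_k\|+\|Z_k\|\le4\sqrt a$ and $L\ge4a$, we get $\|R(Y_k)-\varepsilon\hat Q\|\le3\varepsilon\vartheta$.

Let $x_k$ be a column that violates the claim at $k_2$. Let $k_1\geq\bar k$ be the last index before $k_2$ with $\varphi(x_{k_1})\ge3\Lambda$. By Lemma 8, both $\varphi(x_{k_1})$ and $\varphi(x_{k_1+1})$ equal $3\Lambda+O(\varepsilon)$.

For $k_1<k<k_2$, (3.12) gives $D_{S_k}(x_k)=D_{R(Y_k)}(x_k)\ge\varepsilon b/2$. This dominates the error term in (3.8), so
$$\varphi(x_{k+1})-\varphi(x_k)\ge m_k\big(\varphi(x_k)-\varphi(x_{k-1})\big).$$
Summing a geometric series gives $\varphi(x_{k_2})\ge3\Lambda-O(\varepsilon)$, a contradiction.

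The claim and (3.5) show that $\mathcal E(Z_k)\ge e_*:=\varepsilon^2\|\hat Q\|^2/2$ for all $k\ge\bar k$. By [4, Theorem 12], $X_k$ and $Z_k$ have a common limit $X_*$. Hence $\mathcal E(X_*)\ge e_*$.

*Step 3: random starting points.* Let $\mu$ be the uniform mixture of the Gaussian distributions with covariance $s^2\mathbb I$ centred at the columns of $X^\varepsilon$. Let $r_i$ be the number of columns of $G$ drawn from the $i$-th component. Put $E_{ij}:=r_i^{-1/2}$ if column $j$ is one of them, and $E_{ij}:=0$ otherwise. If all $r_i$ are positive, then $E$ is a splitting and
$$\Big\|\sqrt{r_*/r}\,G-X^\varepsilon E\Big\|\le\sqrt a\max_i\Big|\sqrt{r_*r_i/r}-1\Big|+s\sqrt{r_*/r}\,\|\Xi\|,$$
where $\Xi$ is a standard Gaussian $14\times r$ matrix.

We may assume $\varsigma<\sqrt a$. Fix $s>0$ with $s\sqrt{28r_*}\le\varsigma/4$. By Chernoff's bounds, with probability at least $1-Ke^{-r/K}$ all $r_i$ are positive and the right-hand side is at most $\varsigma/2$.

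Taking the positive part does not increase the distance to $X^\varepsilon E\ge0$. Rescaling to the norm $\sqrt a=\|X^\varepsilon E\|$ at most doubles it. For large $r$, both $\mathbf{Pr}_{\mathcal D}(G)$ and $\mathbf{Pr}_{\mathbb B}(G)$ therefore satisfy (3.13) on this event. Small $r$ is covered by increasing $K$. □

## 4 Global convergence thanks to relaxation

In this section $A\in\mathcal{CP}_n\setminus\{0\}$ is arbitrary. Constants may depend on $A$, $\rho$ and $\alpha_+$, but not on $r$, $X_0$ or $\{\alpha_k\}$.

### 4.1 A length bound independent of the number of columns

We combine the classical length estimate of Łojasiewicz type (see [1, 11]) with Carathéodory's theorem.

**Lemma 11.** *There are a finite set $\mathcal V\subset[0,\infty)$ and a constant $K$ such that every run of Algorithm 1 satisfies $\sum_kd_k\le K$. The run converges to some $X_*\in\mathcal D$, and $\mathcal E(X_*)=\lim H_k\in\mathcal V$.*

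*Proof.* Let $r_0:=n(n+1)/2+1$, and let $\Psi$ be the sum of $\mathcal E$ and the indicator function of $\mathcal D$ on $\mathbb R^{n\times r_0}$. This function is semialgebraic and continuous on its compact domain. By [2, Theorem 3.1], near each critical point $\bar Z$ it satisfies
$$|\Psi(Z)-\Psi(\bar Z)|^\theta\le K\operatorname{dist}(0,\partial\Psi(Z))$$
for some $\theta<1$. By compactness, the set $\mathcal V$ of critical values is finite. Moreover, for a single $\theta\in[\frac12,1)$ and all $Z\in\mathcal D$,
$$\operatorname{dist}(\mathcal E(Z),\mathcal V)^\theta\le K\|\nabla\mathcal E(Z)+2\lambda Z-M\|.\tag{4.1}$$
Here $\lambda\ge0$ and $M\ge0$ are arbitrary subject to $\lambda(a-\|Z\|^2)=\langle M,Z\rangle=0$, so that $2\lambda Z-M$ is normal to $\mathcal D$ at $Z$.

Inequality (4.1) holds for every $r$ with the same constants. Indeed, let $z_j$ be the columns of $Z$ and $g_j$ the columns of $2(R(Z)+\lambda\mathbb I)Z-M$. By Carathéodory's theorem, $\sum_j(z_jz_j^T,\|g_j\|^2)$ is a nonnegative combination of at most $r_0$ of its terms. Keep only these columns of $Z$ and $M$, multiplied by the square roots of the coefficients, and add zero columns if needed. This preserves $ZZ^T$, the conditions on $\lambda$ and $M$, and both sides of (4.1).

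With $M_k:=\frac L{c_k}[-C_kY_k]_+$, Lemma 1 (ii) gives
$$\nabla\mathcal E(Z_{k+1})+2\lambda_kZ_{k+1}-M_k=\nabla\mathcal E(Z_{k+1})-\nabla\mathcal E(Y_k)+L(Y_k-Z_{k+1}).$$
Hence $\operatorname{dist}(\mathcal E(Z_k),\mathcal V)^\theta=O(d_{k-1}+d_k)$ for $k\ge2$. Put $\bar d_k:=d_{k-1}+d_k+d_{k+1}$. Since $2\theta\ge1$,
$$\operatorname{dist}(t,\mathcal V)^\theta=O(\bar d_k)\qquad\text{for }t\in[H_k-b_0d_{k+1}^2,H_k]\subseteq[H_{k+1},H_k].$$

The function $\Phi(s):=\int_0^s\operatorname{dist}(t,\mathcal V)^{-\theta}\,dt$ is finite. The last estimate gives $d_{k+1}^2\le K\bar d_k(\Phi(H_k)-\Phi(H_{k+1}))$, and therefore
$$d_{k+1}\le\tfrac16\bar d_k+\tfrac32K\big(\Phi(H_k)-\Phi(H_{k+1})\big).$$
As $H_2$ and $d_2$ are uniformly bounded, summation proves the length bound. The remaining claims follow. □

### 4.2 Convergence to a factorization

**Lemma 12.** *Let $\rho<1$, let $C=cB$ with $0<c\le1$ and $\frac13\mathbb I\preceq B\preceq\frac32\mathbb I$, and put $T(x):=(1-\rho)x+\rho[Cx]_+$.*

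*(i) $T$ is a positively homogeneous, $\frac32$-Lipschitz bijection of $\mathbb R^n$, and $\|T(x)\|\ge\varrho\|x\|$ with $\varrho:=2(1-\rho)/9$.*

*(ii) Let $q(x):=x^TCx/\|x\|^2$. For nonzero $x\ge0$,*
$$q(T(x))\ge q(x),\qquad\|T(x)\|\ge(1-\rho+\rho q(x))\|x\|.$$

*Proof.* (i) In the variable $y=Cx$, the map $T$ is the gradient of the strongly convex function
$$\tfrac{1-\rho}2\,y^TC^{-1}y+\tfrac\rho2\|[y]_+\|^2 .$$
It is therefore bijective. The lower bound follows from $\langle T(x),Cx\rangle\ge(1-\rho)x^TCx$. The other properties are clear.

(ii) Let $\|x\|=1$, $q:=q(x)$, $z:=[Cx]_+$ and $x':=T(x)$. Then $\|z\|\ge\langle z,x\rangle\ge q$, so $\|x'\|\ge\langle x',x\rangle\ge1-\rho+\rho q$. Furthermore,
$$x'^TCx=(1-\rho)q+\rho\|z\|^2\ge q(1-\rho+\rho\|z\|)\ge q\|x'\|.$$
The Cauchy–Schwarz inequality for $C$ now gives $q\cdot x'^TCx'\ge q^2\|x'\|^2$. □

The idea of combining a covering property with the exponential growth of homogeneous particles is due to Chizat and Bach [7]. Lemma 12 makes it available in the presence of the projection.

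**Theorem 13.** *Let $A\in\mathcal{CP}_n\setminus\{0\}$, and let $(\rho,\alpha_+)$ be admissible with $\rho<1$. Let $\mu$ be a sub-Gaussian distribution with support $\mathbb R^n$. There are constants $\bar k$ and $K$ with the following property.*

*Let $G$ have $r$ independent columns with law $\mu$, let $X_0:=\mathbf{Pr}_{\mathbb B}(G)$, and let $\alpha_k=0$ for $k\le\bar k$. Then, with probability at least $1-Ke^{-r/K}$, Algorithm 1 converges to a matrix $X_*\ge0$ with $X_*X_*^T=A$.*

*Proof.* Choose $e_0>0$ smaller than every positive element of $\mathcal V$. By Lemma 11, it suffices to show that $H_{\bar k}<e_0$.

*Step 1: a direction of growth.* Let $q_k$ be the maximum of $x^TC_kx$ over nonnegative unit vectors. Suppose that $\alpha_k=0$, and write $Z:=Z_{k+1}$. Since $\lambda_k\operatorname{trace}R(Z)=0$,
$$2\mathcal E(Z)=\langle S_k,ZZ^T\rangle-\langle S_k,A\rangle+O(d_{k+1}).$$
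From $\|Z\|^2=\langle C_kX_k,Z\rangle$ we get
$$\langle S_k,ZZ^T\rangle=\tfrac L{2c_k}\langle C_k(X_k-Z),Z\rangle=O(d_{k+1}).$$
Complete positivity of $A$ gives $-\langle S_k,A\rangle\le\frac L{2c_k}(q_k-1)a$. Hence there is a constant $\eta>0$ such that
$$H_{k+1}\ge e_0,\quad d_{k+1}\le\eta\quad\Longrightarrow\quad q_k\ge1+3\eta.\tag{4.2}$$

By Lemmas 1 (iii) and 11, there is an integer $p$ such that every run satisfies
$$\sum_k\big(d_{k+1}+\|C_{k+1}-C_k\|\big)\le p\eta.\tag{4.3}$$

Choose $\eta'\in(0,1/\sqrt n]$ so small that the following holds whenever $\|C\|_2\le\frac32$ and $\bar x\ge0$ is a unit vector. On the ball of radius $\eta'$ around $\bar x+\eta'\mathbf j$, the Rayleigh quotient of $C$ is at least $\bar x^TC\bar x-\eta$. Every point $x$ of this ball satisfies $x\ge\bar x$.

*Step 2: choice of $\bar k$.* For $m\ge1$ put $\delta_m:=\frac{\eta'}2(2\varrho/3)^m$. Cover the unit sphere by finitely many open caps of radius $\delta_m/2$. Let $\pi_m>0$ be the smallest value, over these caps, of
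$$\frac a4\int_{\{x/\|x\|\in\text{cap}\}}\|x\|^2\,d\mu\ \Big/\int\|x\|^2\,d\mu .$$
Set $k_0:=1$. Given $m=k_i$, choose $k_{i+1}>m$ with
$$\tfrac14\pi_m\varrho^{2m}(1+\rho\eta)^{2(k_{i+1}-m)}>a.\tag{4.4}$$
Let $\bar k:=k_p$.

By Chernoff's bounds, the following event has probability at least $1-Ke^{-r/K}$. For every $m\in\{k_0,\dots,k_{p-1}\}$ and every associated cap, the columns of $X_0$ pointing into that cap have total squared norm at least $\pi_m$.

*Step 3: conclusion.* Suppose that this event occurs and that $H_{\bar k}\ge e_0$. For some $i<p$, the terms of (4.3) with $k_i\le k<k_{i+1}$ sum to at most $\eta$. Put $m:=k_i$. By (4.2), there is a nonnegative unit vector $\bar x$ with $\bar x^TC_m\bar x\ge1+3\eta$.

Let $T_k$ be the map of Lemma 12 for $C=C_k$. The map $\mathcal T:=T_{m-1}\circ\dots\circ T_1$ sends each column of $X_0$ to the corresponding column of $X_m$. By Lemma 12 (i), there is $w\ne0$ with
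$$\mathcal T(w)=\bar x+\eta'\mathbf j,\qquad\|w\|\le2\varrho^{-m}.$$

Take a cap containing $w/\|w\|$, and let $x$ be a column of $X_0$ pointing into it. Then $\mathcal T(\|w\|x/\|x\|)$ lies within $(3/2)^m\|w\|\delta_m\le\eta'$ of $\bar x+\eta'\mathbf j$. At time $m$, this column is therefore nonnegative, has norm at least $\varrho^m\|x\|/2$, and has Rayleigh quotient at least $1+2\eta$ for $C_m$.

By Lemma 12 (ii) and the choice of $i$, its Rayleigh quotient for $C_k$ is at least $1+\eta$ for all $m\le k<k_{i+1}$. Its norm thus grows by a factor of at least $1+\rho\eta$ in each of these steps. Summing over the columns in the cap and using (4.4), we get $\|X_{k_{i+1}}\|^2>a$. This contradicts $X_{k_{i+1}}\in\mathbb B$. □

### 4.3 The method without inertia

A finite mixture of nondegenerate Gaussian distributions is sub-Gaussian and has full support. Theorems 10 and 13 therefore give the following characterization.

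**Corollary 14.** *Let $(\rho,0)$ be admissible, and start Algorithm 1 either at $\mathbf{Pr}_{\mathcal D}(G)$ or at $\mathbf{Pr}_{\mathbb B}(G)$. The resulting method is consistent if and only if $\rho<1$ and the starting point is $\mathbf{Pr}_{\mathbb B}(G)$.*

In particular, take an admissible pair $(\rho,0)$ with $\rho<1$, and the matrix and the distribution from Theorem 10. The probability of finding a factorization tends to zero if the negative entries of $G$ are set to zero. It tends to one if they are kept.

## 5 Further perspectives

The distribution in Theorem 10 depends on the matrix. We do not know whether a projected standard Gaussian start can also fail for all large $r$. The smallest order in which failure occurs is also unknown.

The proof of Theorem 13 uses a Łojasiewicz constant and a gap between critical values, and we have explicit bounds for neither. In view of [8], polynomial bounds on both $r$ and the number of iterations can only be expected for restricted classes of matrices.

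Finally, Theorem 13 allows inertia only after an initial phase, because Lemma 12 concerns a map of a single iterate. It remains open which pairs $(\rho,\alpha_+)$ with $\alpha_+>0$ give a consistent method from an unprojected start when inertia is used from the first step.
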